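# Well-mixed imitation minimises the cost of incentives for global cooperation dilemmas among undirected isothermal networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact formulas for the cost of promoting cooperation by reward or punishment have been derived for finite well-mixed populations. We show that they are sharp lower bounds for a large class of structured populations. Payoffs come from a population-wide cooperation dilemma, and all players with the same strategy receive the same incentive. Imitation follows an undirected isothermal network, such as a connected regular graph, and the initial cooperators are placed at random.

When mutations are rare, we prove that the well-mixed population minimises the expected time spent at each number of cooperators, for every population size and intensity of selection. It is therefore the unique cheapest network for reward, punishment and hybrid incentives. It also has the shortest Moran fixation time in this class, which gives the isothermal theorem a counterpart for time.

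For arbitrary mutation rates and a constant payoff difference, we prove that the well-mixed population maximises the expected frequency of the favoured strategy at every time. For fixed positive mutation rates, we determine the long-run loss of cooperation on every loopless isothermal network up to constant factors. On a $d$-regular graph with $N$ vertices it has order $s\,(1/d-1/(N-1))$, where $s>0$ is the imitation bias towards cooperation. At these mutation rates the cost comparison extends to games played locally on the network, if the intensity of selection is below an explicit threshold.

**Key words**: institutional incentives, cost optimization, evolutionary graph theory, isothermal theorem, fixation time, mutation–selection balance.

## 1 Introduction

An institution can make cooperation spread among self-interested individuals by rewarding cooperators or punishing defectors. Both instruments use up a budget, so it matters how little one can spend and still reach a given level of cooperation.

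Duong and Han (2021) treated this question rigorously for finite well-mixed populations with rare mutations. They computed the expected costs of reward and punishment and found a phase transition in the intensity of selection. Later work covered hybrid incentives, threshold schemes and further games (Duong et al., 2023, 2024, 2025), as well as social welfare (Nguyen et al., 2026). These calculations rely on the number of cooperators being a one-dimensional Markov chain. Duong and Han named network effects and arbitrary mutation among the problems left open.

On a network the chain has $2^N$ states, and its fundamental matrix is rarely available. Costs have been studied by simulation (Han et al., 2018; Cimpeanu et al., 2023) and, on regular graphs, by pair approximation under weak selection (Wang et al., 2023). These approaches leave open how the well-mixed formulas relate to the true cost on a given finite network.

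A closely related question arises in evolutionary graph theory. The isothermal theorem of Lieberman et al. (2005) gives every connected regular graph the fixation probability of the well-mixed population. It says nothing about how long the process lasts, and the institution pays for as long as it lasts. Particular structures are known to be slower than the complete graph (Paley et al., 2007; Frean et al., 2013). Tkadlec et al. (2019) found numerically that the complete graph is the fastest undirected graph on eight vertices. For advantageous mutants they also proved a general lower bound, which on regular graphs matches the well-mixed absorption time up to a constant factor. Kopfová and Tkadlec (2024) obtained the order of magnitude at infinite fitness. Beyond rare mutations, structured and well-mixed populations have been compared for particular graphs (Paley et al., 2007; Sharma et al., 2023).

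We know of no exact comparison valid for all regular graphs and all intensities of selection, either with rare or with frequent mutations. Two natural approaches fail. One cannot add links one at a time, because deleting links can shorten the fixation time (Hindersin and Traulsen, 2014). Nor can one compare the processes state by state, because a bipartite graph has configurations that change almost twice as fast as a well-mixed population of the same composition.

In this paper we prove such a comparison for undirected isothermal imitation networks, with population-wide payoffs and randomly placed initial cooperators. The central observation is that a player is more likely to switch strategy when more of her neighbours disagree with her. On average, imitation therefore removes disagreement at least as efficiently as switching a uniformly chosen player with the same strategy would. With rare mutations this leads to an induction along the sequence of cooperator counts. With frequent mutations that sequence depends on the geometry, and we use instead a closed pair of differential inequalities for generating functions. The second method also gives the size of the loss caused by the network. This allows us to treat locally played games when selection is sufficiently weak.

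Section 2 sets up the model and the optimization problems, and Section 3 states the results. Section 4 works out examples, including one showing that symmetry of the network cannot simply be dropped. Section 5 discusses the scope of the results. The proofs are in the Supplementary Information.

## 2 Materials and Methods

### 2.1 Cooperation dilemmas

There are $N\ge4$ players, each a cooperator (C) or a defector (D). We write $S$ for the set of cooperators and $k=|S|$. Except in Theorem 3.4(2), the game is played in the whole population, as for a global public good. The payoff of a cooperator minus that of a defector is then a constant $\delta<0$ in the two standard dilemmas (Duong and Han, 2021):

$$
\delta=-\Big(c+\frac b{N-1}\Big)\quad\text{(Donation Game)},\qquad
\delta=-c\Big(1-\frac{r(N-n)}{n(N-1)}\Big)\quad\text{(Public Goods Game)}.
$$

Here $c$ is the cost of cooperating, $b$ the benefit, $n$ the group size and $r$ the multiplication factor. Using different structures for playing and for imitation follows Ohtsuki et al. (2007).

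### 2.2 Imitation networks

By an *isothermal network* we always mean a symmetric, irreducible, non-negative $N\times N$ matrix $W=(w_{uv})$ whose rows sum to one. Each player $v$ revises her strategy at rate one and takes $u$ as her role model with probability $w_{vu}$. A connected $d$-regular graph corresponds to weight $1/d$ on each edge. The well-mixed population is the network $\bar W$ with zero diagonal and all other entries $1/(N-1)$. A bar always refers to this network.

Diagonal entries represent skipped revisions. Thus any connected graph with symmetric contact rates summing to at most one per player is included. We call $W$ *loopless* if its diagonal vanishes, and in that case we put

$$
\Delta(W)=\frac1N\sum_{u\ne v}\Big(w_{uv}-\frac1{N-1}\Big)^2=\frac1N\sum_{u,v}w_{uv}^2-\frac1{N-1}. \tag{1}
$$

The first term on the right is the mean inverse Simpson degree (see Allen et al., 2019). On a $d$-regular graph, $\Delta=1/d-1/(N-1)$.

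We write $w(v,T)=\sum_{u\in T}w_{vu}$ and define the *boundary* of $S$ by

$$
B(S)=\sum_{u\in S}w(u,S^c)=\sum_{v\notin S}w(v,S).
$$

In the well-mixed population it equals $m_k:=k(N-k)/(N-1)$.

### 2.3 Institutional reward and punishment

#### 2.3.1 Evolutionary dynamics

The institution raises the payoff of every cooperator, or lowers that of every defector, by $\theta\ge0$. It pays $\theta$ for each player treated. Imitation follows the Fermi rule with intensity of selection $\beta>0$ (Traulsen et al., 2006). A defector copies a cooperating role model with probability $p$, and a cooperator copies a defecting one with probability $q$, where

$$
p=\frac1{1+e^{-\beta(\theta+\delta)}},\qquad q=1-p,\qquad s:=p-q=\tanh\frac{\beta(\theta+\delta)}2 .
$$

Players also mutate to C at rate $\mu_C\ge0$ and to D at rate $\mu_D\ge0$. The process $(S_t)$ therefore has the transitions

$$
\begin{aligned}
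S&\to S\cup\{v\}&&\text{at rate }p\,w(v,S)+\mu_C&&(v\notin S),\\
S&\to S\setminus\{u\}&&\text{at rate }q\,w(u,S^c)+\mu_D&&(u\in S).
\end{aligned}\tag{2}
$$

#### 2.3.2 Cost of incentives with rare mutations

Set $\mu_C=\mu_D=0$, start from a uniformly random set of $i$ cooperators, and stop when the population is homogeneous. One unit of time corresponds to $N^2/(N-1)$ steps of the discrete chain of Duong and Han. For $1\le i,k\le N-1$, let

$$
n^W_{ik}=\frac{N^2}{N-1}\,\mathbb E\int_0^\infty \mathbf 1\{|S_t|=k\}\,dt .
$$

Then $(\bar n_{ik})$ is their fundamental matrix. The expected total cost is

$$
E^W(\theta)=\frac\theta2\sum_{k=1}^{N-1}\big(n^W_{1k}+n^W_{N-1,k}\big)\,t_k, \tag{3}
$$

where $t_k=k$ for reward, $t_k=N-k$ for punishment, and $t_k=\min(k,N-k)$ for the hybrid scheme.

The frequency of cooperation is $\rho_C/(\rho_C+\rho_D)$, where $\rho_C$ and $\rho_D$ are the fixation probabilities of a single cooperator and a single defector. The optimization problem is to minimise (3) subject to this frequency being at least a target $\omega$.

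#### 2.3.3 Cost of incentives with positive mutation rates

Let $\mu_C,\mu_D>0$, and put $\mu=\mu_C+\mu_D$ and $\omega_0=\mu_C/\mu$. The chain (2) has a unique stationary law. Let $f_W(\theta)$ be the stationary mean of $|S|/N$. Since the mean drift of $|S|$ vanishes in equilibrium,

$$
s\,\mathbb E B(S)=\mu N\,\big(f_W(\theta)-\omega_0\big). \tag{4}
$$

In particular, $\omega_0$ is the frequency of cooperation under unbiased imitation. For a target $\omega\in(\omega_0,1)$, the optimal long-run costs per player are

$$
e_r^W(\omega)=\inf_{f_W(\theta)\ge\omega}\theta f_W(\theta),\qquad
e_p^W(\omega)=\inf_{f_W(\theta)\ge\omega}\theta\big(1-f_W(\theta)\big), \tag{5}
$$

for reward and punishment respectively, with $\inf\emptyset=\infty$. We write $\bar\theta(\omega)$ for the least incentive that reaches the target in the well-mixed population.

## 3 Main results

The first theorem concerns rare mutations. In parts (1) and (2), the probability $p$ may be any function $p_k\in(0,1)$ of the number of cooperators. These parts therefore cover every two-strategy game played in the whole population and every incentive that depends only on $k$. Let $\lambda$ be one minus the second largest eigenvalue of $W$.

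**Theorem 3.1 (Optimality of the well-mixed population for rare mutations).** *Let $W$ be an isothermal network and let $\mu_C=\mu_D=0$. Start from a uniformly random set of $i$ cooperators, where $1\le i\le N-1$.*

1. *(distribution of the cost) Suppose the institution spends at rate $\gamma_k\ge0$ when there are $k$ cooperators, and let $C_W$ be its total spending until absorption. For every non-decreasing convex $\Phi:[0,\infty)\to[0,\infty)$,*
$$\mathbb E\,\Phi(C_W)\ge\mathbb E\,\Phi(\bar C).$$
*The same holds conditionally on fixation, and conditionally on extinction, of cooperation.*

2. *(fundamental matrix) For $1\le k\le N-1$,*
$$\bar n_{ik}\le n^W_{ik}\le\frac{N}{(N-1)\lambda}\,\bar n_{ik}.$$
*If $W\neq\bar W$, the first inequality is strict for every $2\le k\le N-2$.*

3. *(optimization problem) For constant $\delta$ and $\theta$, the set of incentives that reach a target $\omega$ does not depend on $W$. For reward, punishment and the hybrid scheme,*
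$$E^W(\theta)>\bar E(\theta)\qquad\text{for all }\beta>0,\ \theta>0\text{ and }W\ne\bar W.$$

The proof also applies to the birth–death Moran process. There an individual $u$ is chosen in proportion to fitness, and its offspring replaces $v$ with probability $w_{uv}$.

**Corollary 3.2 (Isothermal theorem for time).** *Place one mutant of any positive fitness uniformly at random. Among undirected isothermal networks on $N$ vertices, the complete graph is the unique minimiser of the mean absorption time of the Moran process. It is also the unique minimiser of the mean conditional fixation time and of the mean conditional extinction time.*

From now on $p$ does not depend on $k$. With frequent mutations, the network changes the level of cooperation itself. The second theorem gives the sign and the size of this change. An initial law is *exchangeable* if $S_0$ is uniformly distributed given its size.

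**Theorem 3.3 (Cooperation at arbitrary mutation rates).** *Let $W$ be an isothermal network and let $\theta>-\delta$, so that $p>q$.*

1. *(comparison at all times) Let $\mu_C,\mu_D\ge0$, and start the network and the well-mixed population from the same exchangeable law. For all $t\ge0$ and $z\in[q/p,1]$,*
$$\mathbb E\,z^{|S_t|}\ge\mathbb E\,z^{|\bar S_t|},\qquad \mathbb E|S_t|\le\mathbb E|\bar S_t|. \tag{6}$$
*In particular, $f_W(\theta)\le\bar f(\theta)$ when $\mu_C,\mu_D>0$.*

2. *(size of the loss) If $W$ is loopless and $\mu_C,\mu_D>0$, then*
$$c_1\,s\,\Delta(W)\ \le\ \bar f(\theta)-f_W(\theta)\ \le\ c_2\,s\,\Delta(W), \tag{7}$$
*where*
$$c_1=\frac{\omega_0\,\mu_D^4}{12(1+\mu)^2(2+\mu)^4},\qquad c_2=\frac{12(1+\mu)^2}{\mu^2\mu_C^2}.$$

The constants are not optimised, but they depend only on the mutation rates. Thus a lattice and an expander of the same degree and size lose the same amount of cooperation, up to a bounded factor.

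Letting $q\to0$ and then $z\to0$ in (6), with $\mu_C=0$, gives a result on the contact process with infection rates $w_{uv}$ and recovery rate $\mu_D$. From an exchangeable initial law, its extinction time on any isothermal network is stochastically at most that on the complete graph.

The last theorem concerns the optimization problems (5). Its second part allows payoffs to depend on the whole configuration.

**Theorem 3.4 (Optimization problems at positive mutation rates).** *Let $W$ be an isothermal network, let $\mu_C,\mu_D>0$, and let $\omega\in(\omega_0,1)$.*

1. *(population-wide games) We have $e_r^W(\omega)\ge\bar e_r(\omega)$ and $e_p^W(\omega)\ge\bar e_p(\omega)$.*

2. *(locally played games) Let $W$ be loopless. Suppose the Fermi rule uses arbitrary payoffs $\Pi_u(S)$, to which the incentive is applied. Assume that, for some $M\ge0$,*
$$\Pi_u(S)-\Pi_v(S)\le\delta+M\qquad\text{whenever }u\in S,\ v\notin S,\ w_{uv}>0 .$$
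*Put $c_3=12\mu\mu_C(\omega-\omega_0)c_1$. Every incentive that yields a stationary frequency of cooperation of at least $\omega$ satisfies*
$$\theta\ \ge\ \bar\theta(\omega)+\frac{c_3\,\Delta(W)}{\beta}-M. \tag{8}$$
*If $\beta M\le c_3\Delta(W)$, the optimal costs of reward and punishment are again at least $\bar e_r(\omega)$ and $\bar e_p(\omega)$.*

For the Donation Game played with network neighbours, $\Pi_u(S)=b\,w(u,S)-c\,\mathbf 1\{u\in S\}$, and one may take $M=4b/3$. Inequality (8) separates two effects of the network. Local interaction saves at most $M$, while local imitation adds at least $c_3\Delta/\beta$. For graphs of fixed degree, the range of $\beta$ in which the second effect dominates does not shrink as $N$ grows.

## 4 Explicit computations for some networks

Write $H_N=\sum_{j=1}^{N-1}1/j$. When $p=1/2$, we have $\bar n_{1k}+\bar n_{N-1,k}=2N^2/(k(N-k))$. Reward and punishment then both cost $\theta N^2H_N$ in the well-mixed population (Duong and Han, 2021).

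**Example 4.1 (The ring with rare mutations).** Starting from a single mutant, the cooperators always form an arc, so $B(S)=1$ until absorption. Hence $n^W_{ik}=m_k\bar n_{ik}$ for $i\in\{1,N-1\}$. At $p=1/2$, reward and punishment both cost $\theta N^3/2$, which exceeds the well-mixed cost by the factor $N/(2H_N)$. For $N=4$ we have $\lambda=1$ and $m_2=4/3$, so the upper bound in Theorem 3.1(2) is attained.

**Example 4.2 (The ring with $N=4$ and $\mu_C=\mu_D=1/4$).** At $s=0$, let $y_1$ and $y_2$ be the stationary probabilities that two adjacent players and two opposite players disagree. They satisfy
$$2y_1=\tfrac12+\tfrac12y_2,\qquad 2y_2=\tfrac12+y_1,$$
so $y_1=5/14$. On the complete graph the equation is $2y=\frac12+\frac23y$, so $y=3/8$. By (4),

$$
f_W=\tfrac12+\tfrac5{14}s+O(s^2),\qquad \bar f=\tfrac12+\tfrac38s+O(s^2).
$$

The loss is $s/56+O(s^2)$, and $\Delta(W)=1/6$.

**Example 4.3 (Symmetry cannot simply be dropped).** On a star, let each player choose a uniformly random neighbour as role model, and let $p=1/2$. The imitation matrix is stochastic but not symmetric.

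From any state the mean absorption time is at most $8\ln N$. Indeed, $j\ge2$ ancestral lines need mean time at most $8/j$ before two of them merge. A mutant on a leaf changes the state after mean time at most $2$, and this first change is its extinction with probability $1-1/N$. A uniformly placed mutant is therefore absorbed in mean time at most $2+16(\ln N)/N$.

By the symmetry between C and D, the cost of reward or punishment is $\theta N^3/(2(N-1))$ times this mean. It is $O(\theta N^2)$, and so is below $\theta N^2H_N$ for large $N$.

## 5 Discussion

For global dilemmas with rare mutations, the cost functions of Duong and Han (2021) are the exact minima over all undirected isothermal imitation networks. An institution that uses them on any other such network chooses an incentive that reaches its target, but it underestimates the expected budget. With positive mutation rates on any other loopless isothermal network, the least well-mixed incentive also misses the target. Theorem 3.3 gives the order of the shortfall through the single quantity $\Delta(W)$.

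The results have three limits.

- All players with the same strategy receive the same incentive. Schemes that target individuals by their position are not covered.
- Locally played games are covered only at positive mutation rates, and the cost comparison needs $\beta M\le c_3\Delta(W)$. Under stronger selection, (8) does not exclude savings from network reciprocity.
- The imitation matrix is symmetric. Example 4.3 shows that Theorem 3.1 fails for general stochastic matrices. We do not know whether it holds for directed doubly stochastic ones.

---

# Supplementary Information

## S1 The excess boundary

For a configuration $S$, let $k=|S|$, $\ell=N-k$, and let $\eta$ be the indicator vector of $S$. Put

$$
A=W-\bar W,\qquad \xi=A\eta,\qquad Z(S)=B(S)-m_k,
$$
$$
U^+=\sum_{v\notin S}\xi_v^2,\qquad U^-=\sum_{u\in S}\xi_u^2 .
$$

The matrix $A$ is symmetric, $A\mathbf 1=0$, and $A_{vv}=w_{vv}\ge0$.

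**Lemma S1.** *For $v\notin S$ and $u\in S$,*

$$
w(v,S)=\frac k{N-1}+\xi_v,\qquad w(u,S^c)=\frac\ell{N-1}-\xi_u, \tag{S1}
$$
$$
Z(S\cup\{v\})=Z(S)-2\xi_v-w_{vv},\qquad Z(S\setminus\{u\})=Z(S)+2\xi_u-w_{uu}. \tag{S2}
$$

*Moreover,*

$$
Z(S)=\sum_{v\notin S}\xi_v=-\sum_{u\in S}\xi_u. \tag{S3}
$$

*A uniformly random $k$-set has $\mathbb EZ=-m_k\operatorname{tr}(W)/N\le0$. We have $Z=0$ for $k\in\{0,N\}$, and also for $k\in\{1,N-1\}$ if $W$ is loopless.*

*Proof.* Equation (S1) follows from $W\eta=\bar W\eta+\xi$. Since $B(S)=k-\langle\eta,W\eta\rangle$, we have $Z=-\langle\eta,A\eta\rangle$. Expanding this quadratic form gives (S2), and $\sum_v\xi_v=0$ gives (S3).

For a uniform $k$-set and $u\ne v$, the probability that $u\in S$ and $v\notin S$ is $m_k/N$. The off-diagonal weights sum to $N-\operatorname{tr}W$, which gives $\mathbb EZ$. Finally, without loops a single player has boundary $1=m_1=m_{N-1}$. ∎

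## S2 Detailed computations: rare mutations

Without mutation, the number of cooperators rises at rate $p_kB(S)$ and falls at rate $(1-p_k)B(S)$. The direction of a jump thus depends only on $k$, which is the observation behind the isothermal theorem. We can therefore construct the process in three stages.

1. Draw the successive counts $\mathbf k=(k_0,\dots,k_T)$ up to absorption. Their law does not depend on $W$.
2. Draw $S_0$ uniformly among the $i$-sets. At an upward step, add $v\notin S_n$ with probability $w(v,S_n)/B(S_n)$. At a downward step, remove $u\in S_n$ with probability $w(u,S_n^c)/B(S_n)$.
3. Draw independent standard exponential variables $\varepsilon_n$, and hold the state $S_n$ for time $\varepsilon_n/B(S_n)$.

In this section $S_n$ denotes the state after $n$ jumps. Irreducibility gives $B(S_n)>0$ for $n<T$.

**Proposition S2.** *Let $\zeta_n=\mathbb E[Z(S_n)\mid\mathbf k]$. Then*

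$$
\zeta_{n+1}\le
\begin{cases}
\big(1-\frac2{N-k_n}\big)\zeta_n&\text{if }k_{n+1}=k_n+1,\\[2pt]
\big(1-\frac2{k_n}\big)\zeta_n&\text{if }k_{n+1}=k_n-1.
\end{cases}\tag{S4}
$$

*Consequently, $\mathbb E[B(S_n)\mid\mathbf k]\le m_{k_n}$ for all $n<T$.*

*Proof.* Consider an upward step from $S$. By (S1), (S3) and the Cauchy–Schwarz inequality $U^+\ge Z^2/\ell$, the mean of $\xi_v$ over the added player is

$$
\frac1{B}\Big(\frac{kZ}{N-1}+U^+\Big)\ \ge\ \frac Z\ell\cdot\frac{m_k+Z}{B}=\frac Z\ell .
$$

At a downward step, $U^-\ge Z^2/k$ shows that the mean of $-\xi_u$ over the removed player is

$$
\frac1B\Big(\frac{\ell Z}{N-1}+U^-\Big)\ \ge\ \frac Zk .
$$

Inserting these bounds in (S2) and averaging over $S_n$ proves (S4).

The factor in (S4) is negative only when the step ends in an absorbing state. Since $\zeta_0\le0$ by Lemma S1, induction gives $\zeta_n\le0$ for all $n<T$. ∎

*Proof of Theorem 3.1.* Use the same $\mathbf k$ and $\varepsilon=(\varepsilon_n)$ for $W$ and $\bar W$. Jensen's inequality and Proposition S2 give

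$$
\mathbb E\Big[\frac1{B(S_n)}\,\Big|\,\mathbf k\Big]\ge\frac1{m_{k_n}+\zeta_n}\ge\frac1{m_{k_n}}\qquad(n<T). \tag{S5}
$$

(1) It follows that

$$
\mathbb E[C_W\mid\mathbf k,\varepsilon]=\sum_{n<T}\gamma_{k_n}\varepsilon_n\,\mathbb E\Big[\frac1{B(S_n)}\,\Big|\,\mathbf k\Big]\ge\sum_{n<T}\frac{\gamma_{k_n}\varepsilon_n}{m_{k_n}}=\bar C .
$$

A second use of Jensen's inequality gives $\mathbb E[\Phi(C_W)\mid\mathbf k,\varepsilon]\ge\Phi(\bar C)$. Fixation and extinction are determined by $\mathbf k$, so all the assertions follow.

(2) For the lower bound, apply (1) with $\Phi(x)=x$ and $\gamma$ the indicator of the level $k$. The upper bound follows from the same construction and

$$
B(S)=\langle\eta,(\mathrm{Id}-W)\eta\rangle\ge\lambda\,\frac{k\ell}N=\frac{(N-1)\lambda}N\,m_k .
$$

For strictness, let $W\ne\bar W$ and $2\le k\le N-2$. Every finite nearest-neighbour sequence in $\{1,\dots,N-1\}$ starting at $i$ has positive probability of being an initial segment of $\mathbf k$. By (S5), it suffices to find one that ends at $k$ with $\zeta_n<0$. Along a monotone sequence from any non-absorbing count to $k$, all factors in (S4) are strictly positive. It is therefore enough to obtain $\zeta_n<0$ at some non-absorbing count.

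If $W$ has a loop, then $\zeta_0<0$ already. Otherwise, choose a player $u$ whose row of $A$ is non-zero. Every player has at least two neighbours, since an edge of weight one would be a connected component. Hence an excursion $1\to2\to1$ can move a lone cooperator along any edge.

There is thus a sequence $i,i-1,\dots,1,2,1,\dots,2,1$ after which $S=\{u\}$ has positive probability. From any singleton $\{v\}$, one more upward step gives $Z$ the mean $-2\sum_{v'}A_{vv'}^2$, by (S1) and (S2). This is non-positive for every $v$ and negative for $v=u$. So $\zeta_n<0$ after that step.

(3) The fixation probabilities are determined by the law of $\mathbf k$, so they do not depend on $W$. The inequality follows from part (2) and formula (3). ∎

*Proof of Corollary 3.2.* Let the mutant have relative fitness $a$. The successive distinct states of the Moran process are given by stages 1 and 2 with $p=a/(1+a)$. The mean number of steps per visit to $S$ is $\gamma_k/B(S)$, where $\gamma_k=(ak+\ell)/(1+a)$. Summing (S5) gives the three inequalities. They are strict for $W\ne\bar W$, because the initial segment constructed above can be continued to either absorbing state. ∎

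## S3 Detailed computations: comparison at arbitrary mutation rates

With mutation, the direction of a jump depends on $B(S)$, so the counts can no longer be drawn first. We work instead with the generator $L$ of (2). From here on, $p>q>0$.

### S3.1 Two generator identities

Put

$$
P_k=\frac{pk}{N-1}+\mu_C,\qquad Q_k=\frac{q\ell}{N-1}+\mu_D .
$$

By (S1), a defector $v$ switches at rate $P_k+p\xi_v$, and a cooperator $u$ switches at rate $Q_k-q\xi_u$. For a sequence $\varphi$, define

$$
\begin{aligned}
(\mathcal D\varphi)_k&=p(\varphi_{k+1}-\varphi_k)+q(\varphi_{k-1}-\varphi_k),\\
(\bar L\varphi)_k&=\ell P_k(\varphi_{k+1}-\varphi_k)+kQ_k(\varphi_{k-1}-\varphi_k),\\
(K\varphi)_k&=(\bar L\varphi)_k-2P_k\varphi_{k+1}-2Q_k\varphi_{k-1}.
\end{aligned}
$$

Thus $\bar L$ generates the number of cooperators in the well-mixed population. We regard a sequence as a function of $S$ through $k=|S|$. Its values outside $\{0,\dots,N\}$ may be chosen arbitrarily, since they are always multiplied by zero below.

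**Lemma S3.** *For every sequence $\varphi$,*

$$
L\varphi=\bar L\varphi+Z\,\mathcal D\varphi. \tag{S6}
$$

*For every non-negative sequence $\psi$,*

$$
L(Z\psi)\le Z\,K\psi-R_\psi,\qquad
R_\psi:=2p\,\psi_{k+1}U^++2q\,\psi_{k-1}U^--Z^2(\mathcal D\psi)_k, \tag{S7}
$$

*with equality if $W$ is loopless.*

*Proof.* By (S3), the total upward rate is $\ell P_k+pZ$ and the total downward rate is $kQ_k+qZ$. This proves (S6).

In $L(Z\psi)$, the loop terms from (S2) are non-positive. Without them, the upward jumps contribute

$$
\sum_{v\notin S}(P_k+p\xi_v)\big[(Z-2\xi_v)\psi_{k+1}-Z\psi_k\big]
=(\ell P_k+pZ)Z(\psi_{k+1}-\psi_k)-2\psi_{k+1}(P_kZ+pU^+).
$$

The downward jumps contribute

$$
(kQ_k+qZ)Z(\psi_{k-1}-\psi_k)-2\psi_{k-1}(Q_kZ+qU^-).
$$

Adding the two contributions gives (S7). ∎

### S3.2 Generating functions

Let $I=[q/p,1]$, and let $e_z$ be the sequence $(z^k)_k$. Then

$$
\mathcal De_z=-\chi(z)e_z,\qquad \chi(z)=\frac{(1-z)(pz-q)}z .
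$$

The function $\chi$ is non-negative on $I$ and vanishes at both endpoints. In particular, $R_{e_z}\ge0$ for $z\in I$.

Using $m_kz^k=\big(z\partial_z-\frac{z^2}{N-1}\partial_z^2\big)z^k$, we obtain $\bar Le_z=\mathcal Le_z$ and $Ke_z=\mathcal Ke_z$. Here $\mathcal L$ and $\mathcal K$ act on the variable $z$:

$$
\mathcal L=\frac{z^2\chi(z)}{N-1}\,\partial_z^2+\big[(1-z)(\mu_Cz+\mu_D)-z\chi(z)\big]\partial_z-N\mu_C(1-z),
$$
$$
\mathcal K=\mathcal L+\frac{2(q-pz^2)}{N-1}\,\partial_z-2\mu_Cz-\frac2z\Big(\frac{qN}{N-1}+\mu_D\Big).
$$

On this particular interval, the classical parabolic maximum principle holds for both operators without boundary conditions.

**Lemma S4.** *Let $\mathcal M$ be $\mathcal L$ or $\mathcal K$, and let $y$ be smooth on $[0,\infty)\times I$. If $\partial_ty\le\mathcal My$ and $y(0,\cdot)\le0$, then $y\le0$.*

*Proof.* Write $\mathcal M=\alpha_2\partial_z^2+\alpha_1\partial_z+\alpha_0$. The coefficient $\alpha_2$ is non-negative on $I$ and vanishes at the endpoints. For both operators, $\alpha_1(q/p)\ge0\ge\alpha_1(1)$. For $\mathcal K$ this uses that $q-pz^2$ equals $qs/p$ at $z=q/p$ and $-s$ at $z=1$.

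Choose $\kappa>\max_I\alpha_0$ and put $\tilde y=e^{-\kappa t}y$. Suppose $\tilde y$ has a positive maximum on $[0,t_1]\times I$. It is attained at a positive time, so $\partial_t\tilde y\ge0$ there. Whether the point is interior to $I$ or an endpoint, the sign conditions give $\alpha_2\partial_z^2\tilde y+\alpha_1\partial_z\tilde y\le0$. Hence $0\le\partial_t\tilde y\le(\alpha_0-\kappa)\tilde y<0$, a contradiction. ∎

*Proof of Theorem 3.3(1).* Define the polynomials

$$
F(t,z)=\mathbb E\,z^{|S_t|},\qquad \bar F(t,z)=\mathbb E\,z^{|\bar S_t|},\qquad G(t,z)=\mathbb E\big[Z(S_t)z^{|S_t|}\big].
$$

Apply Lemma S3 to $e_z$ and take expectations. On $I$ this gives

$$
\partial_tF=\mathcal LF-\chi G,\qquad \partial_tG\le\mathcal KG,\qquad\partial_t\bar F=\mathcal L\bar F .
$$

Exchangeability and Lemma S1 give $G(0,\cdot)\le0$, so $G\le0$ by Lemma S4. Therefore $\partial_t(\bar F-F)\le\mathcal L(\bar F-F)$, and a second application of the lemma gives $\bar F\le F$.

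Letting $z\uparrow1$ in $(1-F)/(1-z)\le(1-\bar F)/(1-z)$ gives the comparison of means. The stationary statement follows as $t\to\infty$. ∎

## S4 Detailed computations: the size of the loss

In this section $W$ is loopless, $\mu_C,\mu_D>0$, and $S$ has the stationary law. Note that $\sum_{u,v}A_{uv}^2=N\Delta$, where $\Delta=\Delta(W)$.

### S4.1 An exact formula

Let $\iota_k=k$, and define

$$
h=\int_0^\infty\big(e^{t\bar L}\iota-N\bar f\big)\,dt,\qquad \sigma_k=h_{k+1}-h_k,\qquad g_k=(\mathcal Dh)_k=p\sigma_k-q\sigma_{k-1}.
$$

The integral converges because the chain is finite and irreducible, and $\bar Lh=N\bar f-\iota$.

In $(K\varphi)_k$, the coefficients of $\varphi_{k+1}$ and $\varphi_{k-1}$ are $(\ell-2)P_k$ and $(k-2)Q_k$. Hence $K$ acts as a square matrix on sequences indexed by $J_0=\{2,\dots,N-2\}$. Its off-diagonal entries are non-negative, and its row sums $-2(P_k+Q_k)$ lie in $[-2(1+\mu),-2\mu]$. So $e^{tK}$ is a non-negative matrix with row sums between $e^{-2(1+\mu)t}$ and $e^{-2\mu t}$. On $J_0$, put

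$$
\psi=\int_0^\infty e^{tK}g\,dt,\qquad\text{so that}\qquad K\psi=-g .
$$

For an interval of integers $J$, let $\mathcal C_J$ be the set of sequences $\big(\int_Iz^k\,d\nu\big)_{k\in J}$, where $\nu$ is a finite non-negative measure on $I$.

**Lemma S5.** *We have $\sigma\in\mathcal C_{\{0,\dots,N-1\}}$, $g\in\mathcal C_{\{1,\dots,N-1\}}$ and $\psi\in\mathcal C_{J_0}$. On these index sets,*

$$
0\le\sigma_k\le\frac1{\mu_C},\qquad \frac s{1+2\mu}\le g_k\le\frac s{\mu_C},\qquad \frac s{4(1+\mu)^2}\le\psi_k\le\frac s{2\mu\mu_C}. \tag{S8}
$$

*Proof.* The convex cone $\mathcal C_J$ is closed, because $I$ is compact and does not contain $0$. By the separation theorem, $\varphi\in\mathcal C_J$ if and only if $\langle a,\varphi\rangle\ge0$ for every $a\in\mathbb R^J$ such that $\langle a,e_z\rangle\ge0$ on $I$.

Take such an $a$ for $J=\{0,\dots,N\}$. The function $y(t,z)=-\langle a,e^{t\bar L}e_z\rangle$ solves $\partial_ty=\mathcal Ly$, so $y\le0$ by Lemma S4. Thus $e^{t\bar L}$ preserves $\mathcal C_{\{0,\dots,N\}}$. The same argument with $\mathcal K$ shows that $e^{tK}$ preserves $\mathcal C_{J_0}$.

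Next,

$$
e^{t\bar L}\iota=\lim_{z\uparrow1}\frac{\mathbf 1-e^{t\bar L}e_z}{1-z}.
$$

The forward difference and $\mathcal D$ annihilate constants. They multiply each $e_z$ by $-(1-z)$ and $-\chi(z)$ respectively, and both factors are non-positive on $I$. Both operators therefore send $e^{t\bar L}\iota$ into the corresponding cone. Integration over $t$ gives the cone statements for $\sigma$ and $g$, and then for $\psi$.

In particular, $\sigma$ is non-negative and non-increasing. The equation $\bar Lh=N\bar f-\iota$ reads

$$
m_kg_k+\mu_C\ell\,\sigma_k-\mu_Dk\,\sigma_{k-1}=N\bar f-k\qquad(0\le k\le N). \tag{S9}
$$

At $k=0$ it gives $\sigma_0=\bar f/\mu_C\le1/\mu_C$. Hence $g_k\le s\sigma_k\le s/\mu_C$.

For the lower bound, apply $\mathcal D$ to (S9). For $1\le k\le N-1$, the definition of $g$ gives

$$
p(\ell-1)\sigma_{k+1}+q(\ell+1)\sigma_{k-1}-\ell\sigma_k=(\ell-1)g_{k+1}-(\ell+1)g_k+s\sigma_k,
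$$
$$
-p(k+1)\sigma_k-q(k-1)\sigma_{k-2}+k\sigma_{k-1}=(k-1)g_{k-1}-(k+1)g_k+s\sigma_{k-1}.
$$

Therefore

$$
\begin{aligned}
&\big[pm_{k+1}+\mu_C(\ell-1)\big]g_{k+1}+\big[qm_{k-1}+\mu_D(k-1)\big]g_{k-1}\\
&\quad-\big[m_k+\mu_C(\ell+1)+\mu_D(k+1)\big]g_k=-s\,(1+\mu_C\sigma_k+\mu_D\sigma_{k-1})\le-s .
\end{aligned}
$$

The coefficients of $g_0$ and $g_N$ vanish. At an index $k$ that minimises $g$ over $\{1,\dots,N-1\}$, the left side is at least $((\mathcal Dm)_k-2\mu)g_k$. Since $|m_{j+1}-m_j|\le1$ and $g_k\ge0$, this is at least $-(1+2\mu)g_k$. So $g_k\ge s/(1+2\mu)$.

The bounds on $\psi$ follow from those on $g$ and on the row sums of $e^{tK}$. ∎

Choose a measure $\nu$ representing $\psi$, and extend $\psi$ to all integers by $\psi_k=\int_Iz^k\,d\nu$. The extension satisfies

$$
0\le\psi_{k+1}\le\psi_k,\qquad q\psi_{k-1}\le p\psi_k,\qquad \mathcal D\psi\le0. \tag{S10}
$$

**Proposition S6.** *We have*

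$$
N(\bar f-f_W)=\mathbb E\big[2p\,\psi_{k+1}U^++2q\,\psi_{k-1}U^--Z^2(\mathcal D\psi)_k\big], \tag{S11}
$$

*and each of the three terms is non-negative.*

*Proof.* Stationarity and (S6) give
$$0=\mathbb E\,Lh=N(\bar f-f_W)+\mathbb E[Zg].$$
Since $Z=0$ unless $k\in J_0$, the equality case of (S7) gives
$$0=\mathbb E\,L(Z\psi)=-\mathbb E[Zg]-\mathbb ER_\psi.$$
Adding the two equations proves (S11). The signs follow from (S10). ∎

### S4.2 The lower bound

We use the standard graphical construction, with independent Poisson processes on the time axis $(-\infty,0]$:

- At rate $qw_{vu}$ a *neutral arrow* makes $v$ copy $u$.
- At rate $sw_{vu}$ a *selective arrow* makes $v$ copy $u$ if $u$ cooperates.
- At rate $\mu$ each player is *reset*, to C with probability $\omega_0$ and otherwise to D.

These events produce the rates (2). To find a player's strategy at time $0$, follow her potential ancestors backwards. A line moves along a neutral arrow, branches along a selective arrow, and is deleted at a reset to D. Lines at the same player merge. The procedure stops with *success* when some line meets a reset to C, and with failure when no line is left.

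This is the killed ancestral selection graph (Krone and Neuhauser, 1997; Baake and Wakolbinger, 2018). It stops almost surely because $\mu_C>0$. The player cooperates exactly when it succeeds, and the resulting configuration has the stationary law.

*Proof of the lower bound in (7).* Call a player *fresh* if her last reset is more recent than every arrow involving her. The outcome of that reset is her strategy at time $0$, and it has affected nobody else. Conditionally on all event times and all other reset outcomes, the fresh players therefore cooperate independently with probability $\omega_0$.

Arrows involving a given player have total rate at most $2$. The ages $T_1,\dots,T_4$ of the last resets of four given players are independent exponentials of rate $\mu$. All four players are thus fresh with probability at least

$$
\mathbb E\,e^{-2(T_1+\dots+T_4)}=\Big(\frac\mu{2+\mu}\Big)^4 .
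$$

Fix $v$, and let $v',v''$ be the two other players $u$ with the smallest values of $A_{vu}^2$. The remaining $N-3$ players carry at least a third of $\sum_uA_{vu}^2$. Suppose $v,v',v''$ are fresh and defect. Under the conditioning above, the variance of $\xi_v=\sum_uA_{vu}\eta_u$ is then $\omega_0(1-\omega_0)$ times the sum of $A_{vu}^2$ over the remaining fresh players. Hence

$$
\mathbb E\big[\xi_v^2\,\mathbf 1\{v,v',v''\notin S\}\big]\ge\frac{\omega_0(1-\omega_0)^4}3\Big(\frac\mu{2+\mu}\Big)^4\sum_uA_{vu}^2 .
$$

If $v,v',v''\notin S$ and $\xi_v\ne0$, then $1\le k\le N-3$. So $k+1\in J_0$, and $\psi_{k+1}\ge s/(4(1+\mu)^2)$ by (S8). Keep only the first term of (S11), use $2p\ge1$, and sum over $v$. Since $(1-\omega_0)\mu=\mu_D$, this gives $\bar f-f_W\ge c_1s\Delta$. ∎

### S4.3 The upper bound

We treat separately networks that are very close to $\bar W$ and those that are not.

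**Lemma S7.** *If $N\Delta\le\mu^2/4$, then $\bar f-f_W\le\dfrac{2(1+\mu)}{\mu^2\mu_C}\,s\Delta$.*

*Proof.* We first bound the terms of (S11) by $|\xi|^2=U^++U^-$. We have $U^+=0$ for $k=0$, and $U^-=Z=0$ for $k\le1$. By (S10), the first two terms therefore sum to at most $2\psi_2|\xi|^2$.

For $k\ge2$ and $z\in I$,

$$
\chi(z)z^{k-2}\le(1-z)z^{k-2}\le\frac1{k-1}\le\frac2k .
$$

Thus $-(\mathcal D\psi)_k\le2\psi_2/k$. Since $Z^2\le kU^-$, the third term is also at most $2\psi_2|\xi|^2$. By (S8),

$$
N(\bar f-f_W)\le\frac{2s}{\mu\mu_C}\,\mathbb E|\xi|^2. \tag{S12}
$$

The drift of the vector $\eta$ is $L\eta=P_k\mathbf 1-(P_k+Q_k)\eta+\xi'$, where $\xi'_v=p\xi_v$ for $v\notin S$ and $\xi'_v=q\xi_v$ for $v\in S$. In particular, $|\xi'|\le|\xi|$. A switch of player $v$ changes $\xi$ by plus or minus the $v$-th column of $A$, and it occurs at rate at most $1+\mu$. Using $A\mathbf 1=0$, we obtain

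$$
L|\xi|^2\le-2(P_k+Q_k)|\xi|^2+2\langle\xi,A\xi'\rangle+(1+\mu)N\Delta .
$$

The operator norm of $A$ is at most $\sqrt{N\Delta}\le\mu/2$, and $P_k+Q_k\ge\mu$. Hence $L|\xi|^2\le-\mu|\xi|^2+(1+\mu)N\Delta$. Stationarity gives $\mathbb E|\xi|^2\le(1+\mu)N\Delta/\mu$, and (S12) completes the proof. ∎

Put $\tau(W)=\operatorname{tr}(W^2)/N=\Delta+1/(N-1)$. This quantity is known to control mean-field errors over finite time horizons (Sridhar and Kar, 2023). We need a bound in equilibrium.

**Lemma S8.** *There is a number $f_\infty$, depending only on $p$, $\mu_C$ and $\mu_D$, such that every loopless isothermal network satisfies*
$$|f_W-f_\infty|\le s\,\tau(W)/\mu_C^2 .$$

*Proof.* The frequency $f_W$ is the success probability of the ancestral graph started at a uniformly random player. Compare it with a *free* system, in which lines evolve independently and never merge. Each free line moves at rate $q$, branches at rate $s$, is deleted at rate $\mu_D$, and causes success at rate $\mu_C$. The new position at a move or a branching is chosen according to $W$. The rates do not depend on positions, so the success probability $f_\infty$ depends on neither $W$ nor $N$.

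The two systems can be coupled until a line first moves or branches onto a player occupied by another line. Let $X_1(t),\dots,X_{n_t}(t)$ be the positions of the free lines, with $n_t=0$ once the procedure has stopped. Since $q+s\le1$,

$$
|f_W-f_\infty|\le\mathbb E\int_0^\infty\sum_{i\ne j}w_{X_i(t)X_j(t)}\,dt .
$$

Condition on the times and kinds of all events of the free system and on the lines to which they occur. The matrix $W$ is symmetric and preserves the uniform distribution. So the positions of two distinct lines have the joint law $N^{-1}(W^m)_{uv}$, where $m\ge1$ is the number of steps on the genealogical path between them. The eigenvalues of $W$ lie in $[-1,1]$, so the conditional mean of $w_{X_iX_j}$ is $\operatorname{tr}(W^{m+1})/N\le\tau(W)$. Thus

$$
|f_W-f_\infty|\le\tau(W)\,\mathbb E\int_0^\infty n_t(n_t-1)\,dt .
$$

Success occurs at rate $\mu_Cn_t$ and at most once, so $\mathbb E\int n_t\,dt\le1/\mu_C$. Just before success, $n_t-1$ is at most the total number of branchings. Therefore

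$$
\mu_C\,\mathbb E\int_0^\infty n_t(n_t-1)\,dt\le\mathbb E[\text{number of branchings}]=s\,\mathbb E\int_0^\infty n_t\,dt\le\frac s{\mu_C},
$$

which proves the lemma. ∎

*Proof of the upper bound in (7).* If $N\Delta\le\mu^2/4$, apply Lemma S7. Its constant is at most $c_2$ because $\mu_C\le1+\mu$.

Otherwise, $1/(N-1)\le4/(3N)\le6\Delta/\mu^2$, so
$$\tau(\bar W)\le\tau(W)\le(1+6/\mu^2)\Delta .$$
Applying Lemma S8 to both $W$ and $\bar W$ gives

$$
\bar f-f_W\le\frac{2s}{\mu_C^2}\Big(1+\frac6{\mu^2}\Big)\Delta\le c_2\,s\Delta .
$$

This completes the proof of Theorem 3.3. ∎

## S5 The optimization problems

**Lemma S9.** *Let $\mu_C,\mu_D>0$. For $\theta,\theta'>-\delta$,*
$$|\bar f(\theta')-\bar f(\theta)|\le\frac\beta{6\mu_C}\,|\theta'-\theta| .$$

*Proof.* Let $h$ and $\sigma$ be as in Section S4.1 for the incentive $\theta$, and let primes refer to $\theta'$. Since $p=(1+s)/2$ and $q=(1-s)/2$,

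$$
(\bar L'h)_k=N\bar f(\theta)-k+\tfrac12(s'-s)\,m_k(\sigma_k+\sigma_{k-1}).
$$

The left side has mean zero under the stationary law for $\theta'$. We have $m_k\le N/3$, and $0\le\sigma\le1/\mu_C$ by (S8). Hence $|\bar f(\theta')-\bar f(\theta)|\le|s'-s|/(3\mu_C)$. Finally, $|s'-s|\le\beta|\theta'-\theta|/2$. ∎

*Proof of Theorem 3.4.* Since $B(S)\le\min(k,\ell)\le N/2$, equation (4) shows that, on every isothermal network,

$$
f_W(\theta)\ge\omega\quad\Longrightarrow\quad s\ge2\mu(\omega-\omega_0)>0. \tag{S13}
$$

In particular, whenever $\bar\theta=\bar\theta(\omega)$ is finite, we have $\bar\theta>-\delta$, and $\bar f(\bar\theta)=\omega$ by continuity.

(1) If no incentive reaches the target on $W$, there is nothing to prove. Otherwise, let $f_W(\theta)\ge\omega$. By (S13) and Theorem 3.3(1), $\bar f(\theta)\ge f_W(\theta)\ge\omega$. So $\theta$ is also admissible in the well-mixed population, and $\theta\ge\bar\theta$. It follows that

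$$
\theta\big(1-f_W(\theta)\big)\ge\theta\big(1-\bar f(\theta)\big)\ge\bar e_p(\omega),\qquad
\theta f_W(\theta)\ge\bar\theta\omega=\bar\theta\bar f(\bar\theta)\ge\bar e_r(\omega). \tag{S14}
$$

Taking infima proves the claim.

(2) Let $f^{\mathrm{loc}}(\theta)$ be the stationary frequency of cooperation in the local game. We compare the local process, in a state $S$, with the process (2) at incentive $\theta+M$, in a state $S'\supseteq S$.

By the assumption on payoffs, a player outside $S'$ becomes a cooperator at least as fast in the second process. A player in $S$ becomes a defector at least as fast in the first. The coupling that makes such switches simultaneous whenever possible therefore preserves $S\subseteq S'$. Hence $f^{\mathrm{loc}}(\theta)\le f_W(\theta+M)$.

Now suppose $f^{\mathrm{loc}}(\theta)\ge\omega$. Applying (S13) and the lower bound in (7) at $\theta+M$ gives

$$
\bar f(\theta+M)\ge f^{\mathrm{loc}}(\theta)+2\mu(\omega-\omega_0)c_1\Delta=f^{\mathrm{loc}}(\theta)+\frac{c_3\Delta}{6\mu_C}. \tag{S15}
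$$

In particular, $\bar\theta\le\theta+M$. Since $\bar f(\bar\theta)=\omega$, Lemma S9 gives $\beta(\theta+M-\bar\theta)\ge c_3\Delta$, which is (8).

If $\beta M\le c_3\Delta$, then (8) gives $\theta\ge\bar\theta>-\delta$. Lemma S9 and (S15) now yield

$$
\bar f(\theta)\ge\bar f(\theta+M)-\frac{\beta M}{6\mu_C}\ge f^{\mathrm{loc}}(\theta).
$$

Thus (S14) holds with $f^{\mathrm{loc}}$ in place of $f_W$, and taking infima completes the proof. ∎
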